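\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[breaklinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exact Worst-case Exponents for Bandits with\\ Imperfect Context Observations and Arbitrary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy policies are known to be efficient in bandits with noisy context observations when the reward is linear. We determine their worst-case performance when the reward belongs to an arbitrary finite class of bounded functions, in any dimension. For $N$ arms with Gaussian contexts and signal-to-noise ratio $\kappa$, the worst-case regret is $T^{\theta}$ up to logarithmic factors, where
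\[
\theta=\frac12+\frac{\artanh\big((1-2/N)\rho\big)}{2\artanh\rho},\qquad \rho=\sqrt{\frac{N}{N+2\kappa}}.
\]
For bounded contexts with any distribution, the regret is $T^{1/2+o(1)}$, which is the best exponent possible for any policy. Observation noise also reduces the effective number of arms. The best policy needs $N^{\alpha+o(1)}$ rounds to learn, for an explicit $\alpha(\kappa)<1$, whereas Greedy needs $N^{\Theta(\log N)}$. Both $\theta$ and $\alpha$ come from one dimension-free reverse H\"older inequality for Gaussian posterior means.
\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly chooses among arms that are described by feature vectors. In medicine, hiring and recommendation, these features are measured with error, and deliberately choosing an arm that looks inferior may be unacceptable. It is therefore important to know how well an agent can learn if it never explores, and how measurement error affects the answer.

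We use the observation model of Park and Faradonbeh \cite{PF22}, with a general reward function. At time $t$, each of $N$ arms has a hidden context $x_i(t)\in\R^{d_x}$. Its observation $y_i(t)\in\R^{d_y}$ and its reward are
\begin{align}
y_i(t)&=Ax_i(t)+\zeta_i(t),\qquad \zeta_i(t)\sim\cN(0,\Sigma_y),\label{eq:obs}\\
r_i(t)&=g_*(x_i(t))+\psi_i(t).\label{eq:rew}
\end{align}
The agent sees all $N$ observations, selects one arm, and receives the reward of that arm. It competes with an oracle that knows the model and sees the same observations.

For Gaussian contexts and linear $g_*$, the paper \cite{PF22} gives a bound on the regret of Greedy that is poly-logarithmic in $T$ and linear in $N$. Other policies for linear rewards and noisy contexts are studied in \cite{Kim23,PF24,Jose,Guo}. For observed contexts, Greedy is efficient under diversity, smoothing or anti-concentration conditions \cite{Bastani,Kannan,KimOh}. These analyses of Greedy concern linear or generalized linear rewards, and they work by bounding the smallest eigenvalue of a design matrix. For a general finite class $\cF$, policies that explore attain regret of order $\sqrt{NT\log|\cF|}$ up to logarithms, and this is optimal \cite{Agarwal,SLX}. Less is known without exploration. Slivkins, Xu and Zuo \cite{SXZ} characterize when Greedy has sublinear regret on finite context sets. They show that it can be trapped by a \emph{decoy}, a wrong model that agrees with the truth on the arms that it recommends. Their positive bounds depend on the gaps between candidates and on the number of contexts. The results of \cite{WHW} cover general classes, but for a KL-regularized objective, under which the policy is randomized.

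The linear Gaussian model hides the effect of the observation noise. There $\E[r_i(t)\mid y_i(t)]$ is linear, so the problem is a fully observed linear bandit with contexts $y_i(t)$. For general rewards, we show that the noise changes the exponents of both $T$ and $N$, and we compute these exponents.
\begin{itemize}
\item For Gaussian contexts, Greedy has the exponent $\theta$ displayed in the abstract. The upper and lower bounds match in the horizon and in the failure probability, up to powers of $\log T$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item For bounded contexts with any distribution, any fixed amount of Gaussian observation noise gives Greedy regret $T^{1/2+o(1)}$ (Theorem \ref{thm:upper}). Without noise this is false for every $N\ge3$.
\item For Gaussian contexts, the number of rounds that the best policy needs is sublinear in $N$, with an exact exponent. The number that Greedy needs is quasi-polynomial (Theorem \ref{thm:arms}).
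\end{itemize}
We assume no smoothness or margin condition on the reward, and the bounds do not involve $d_x$ or $d_y$.

The main difficulty is extrapolation. Least squares is accurate on the arms that have been selected, and Greedy almost never selects observations that it ranks low. We must show that a posterior mean which is small on the selected arms is also small elsewhere. For polynomials, such transfer inequalities \cite{KZZ} follow from the Carbery--Wright inequality \cite{CW}. Dimension-free estimates for analytic functions on a ball, with unspecified constants in the exponents, appear in \cite{NSV}. Jung and Gao \cite{JG} compare $L^1$ and $L^2$ norms for differences of Gaussian mixtures with compactly supported mixing laws, with constants that depend on the dimension. We need an exact exponent that holds in every dimension. To obtain it, we multiply the drift in the Bou\'e--Dupuis formula \cite{BD} by a complex number. This produces a subharmonic function of one variable, to which the maximum principle applies. The use of that formula for functional inequalities goes back to Borell \cite{Borell} (see also \cite{HW}), and the ellipses in our argument are the classical ones of analytic extrapolation \cite{DT}.

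Section \ref{sec:form} formulates the problem and Section \ref{sec:pol} describes the policy. Section \ref{sec:thm} contains the theorems, Section \ref{sec:num} evaluates the exponents, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

We write $\gamma$ for the standard Gaussian measure, $\nu(f)=\int f\,d\nu$, and $\|f\|_p=\gamma(|f|^p)^{1/p}$ for all $p>0$. The Euclidean norm is $\|\cdot\|$, the indicator function is $I(\cdot)$, and $\ii=\sqrt{-1}$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Problem Formulation}\label{sec:form}

There are $N\ge2$ arms. The triples $(x_i(t),\zeta_i(t),\psi_i(t))$ are independent and identically distributed over $i$ and $t$. A context has the form $x=m+\xi$, where $m\sim\pi$, $\xi\sim\cN(0,\Sigma_x)$, and $m,\xi,\zeta$ are independent. The matrix $\Sigma_x$ may be singular, while $\Sigma_y$ is positive definite. Put $S_y=A\Sigma_xA^\top+\Sigma_y$. We assume that
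\begin{equation}\label{eq:snr}
A\Sigma_xA^\top\preceq\kappa\,\Sigma_y,\qquad \|S_y^{-1/2}Am\|\le R\quad\text{almost surely}.
\end{equation}
Two cases are of main interest. The \emph{Gaussian contexts} of \cite{PF22} have $R=0$, and $\kappa$ is the signal-to-noise ratio. \emph{Bounded contexts} with an arbitrary law $\pi$ have $\Sigma_x=0$ and $\kappa=0$.

The reward function $g_*:\R^{d_x}\to[-1,1]$ is measurable, and $\E[\psi\mid x,\zeta]=0$. Let $f_*(y)=\E[g_*(x)\mid y]$. We assume that, for some $\sigma\ge1$,
\begin{equation}\label{eq:subg}
\E\big[e^{\lambda(r-f_*(y))}\mid y\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\R.
\end{equation}
By Hoeffding's lemma, this holds with $\sigma^2=1+\sigma_r^2$ for \emph{Gaussian rewards}, where $\psi\sim\cN(0,\sigma_r^2)$ is independent noise with $\sigma_r>0$. It holds with $\sigma=1$ for \emph{binary rewards} $r\in\{-1,1\}$.

A model is a tuple $(g,\pi,A,\Sigma_x,\Sigma_y)$ that satisfies \eqref{eq:snr} and $|g|\le1$. The agent has a finite list of models, which contains the true one and whose members share the matrix $S_y$. So the sensing matrix and the context law may be unknown, as well as the reward. Let $\cF$ be the set of functions $y\mapsto\E[g(x)\mid y]$ computed under the listed models. The oracle selects $a^*(t)\in\argmax_if_*(y_i(t))$, and the regret of the actions $a(t)$ is
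\[
\Reg(T)=\sum_{t=1}^T\gap(t),\qquad \gap(t)=f_*(y_{a^*(t)}(t))-f_*(y_{a(t)}(t)).
\]
Replacing $y$ by $S_y^{-1/2}y$, we assume from now on that $S_y=I$. We write $\mu$ for the true law of $y_i(t)$, so that $\mu=\gamma$ when $R=0$. The history through time $t$ is denoted by $\sH_t$.

\section{Reinforcement Learning Policy}\label{sec:pol}

The Greedy policy fits the past rewards by least squares,
\begin{equation}\label{eq:ls}
\widehat f_t\in\argmin_{f\in\cF}\sum_{j<t}\big(r_{a(j)}(j)-f(y_{a(j)}(j))\big)^2,
\end{equation}
and selects the arm with the largest fitted value. Ties in \eqref{eq:ls} are broken by any rule that depends only on the past. The policy has no warm start and no tuning parameter. We do not address the cost of computing \eqref{eq:ls}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Compute $\widehat f_t$ by \eqref{eq:ls}
\State Observe $y_1(t),\dots,y_N(t)$ and select $a(t)\in\argmax_i\widehat f_t(y_i(t))$
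\State Receive $r_{a(t)}(t)$
\EndFor
\end{algorithmic}
\caption{Greedy policy for a general reward class}\label{alg}
\end{algorithm}

\section{Theoretical Performance Guarantees}\label{sec:thm}

Both exponents come from one function. For $\kappa>0$ and $0<p\le q\le\infty$, define $\rho,s,\tau$ and $\beta$ by
\begin{equation}\label{eq:beta}
\rho=\tanh s=\frac1{\sqrt{1+p\kappa}},\qquad \tanh\tau=\Big(1-\frac pq\Big)\rho,\qquad \beta_\kappa(p,q)=1-\frac\tau s.
\end{equation}
The exponent in the abstract is $\theta=\theta(N,\kappa)=1-\frac12\beta_\kappa(2/N,1)$. We put $\theta(N,0)=1/2$, which is its limit as $\kappa\to0$.

\begin{theorem}\label{thm:upper}
Let $0<\delta<1/2$ and $L=4\sigma^2\log(|\cF|/\delta)$. Algorithm \ref{alg} satisfies the following with probability at least $1-2\delta$.
\begin{enumerate}
\item[(i)] If $R=0$ and $\kappa>0$, then
\[
\Reg(T)\le10N\Big(1+\frac{\log T}{N}\Big)^{N(1-\theta)}L^{1-\theta}\,T^{\theta}.
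\]
\item[(ii)] For any $R,\kappa\ge0$ and $\theta'\in(\theta,1]$, we have $\Reg(T)\le CL^{1-\theta'}T^{\theta'}$, where $C$ depends only on $N,\kappa,R,\theta'$. For bounded contexts this holds for every $\theta'\in(1/2,1]$.
\end{enumerate}
\end{theorem}

For $N\ge3$ and $\kappa>0$, strict convexity of $\artanh$ gives $1/2<\theta<1-1/N$. The upper value is the limit as $\kappa\to\infty$. For fixed $\kappa$ and $N\to\infty$,
\[
1-\theta\sim\frac{\log(1+2/\kappa)}{2\log N}.
\]
Thus any fixed noise level raises $1-\theta$ from order $1/N$ to order $1/\log N$.

No policy has an exponent below $1/2$. Take a model with non-constant $f$, and use the two candidates $\pm g/(2\sqrt T)$ with binary rewards. The divergence between the two laws of the history is bounded. Whichever arm is chosen, the two gaps add up to $(\max_if(y_i)-\min_if(y_i))/(2\sqrt T)$. Le Cam's two-point argument then gives expected regret at least $c\sqrt T$ under one of the candidates.

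\begin{proof}
We use three lemmas. The first combines a standard least-squares bound (compare \cite{Agarwal}) with the independence of the arms. Let $\nu_t$ be the law of $y_{a(t)}(t)$ given $\sH_{t-1}$, and put
\[
\bar\nu_t=\frac1{t-1}\sum_{j<t}\nu_j,\qquad \Delta_t=\frac{\widehat f_t-f_*}2.
\]

\begin{lemma}\label{lem:ls}
Under any policy, $\mu(E)^N\le\bar\nu_t(E)\le N\mu(E)$ for all measurable sets $E$. With probability at least $1-\delta$, we have $\bar\nu_t(\Delta_t^2)\le L/(t-1)$ for all $t\ge2$.
\end{lemma}

The second lemma describes the effect of the noise. Call $f:\R^d\to[-1,1]$ \emph{$(\kappa,R)$-regular} if there is a convex $R$-Lipschitz function $\omega$ such that $fe^\omega$ extends to an entire function $F$ on $\mathbb C^d$ with
\[
|F(y+\ii v)|\le\exp\big(\omega(y)+\kappa\|v\|^2/2\big)\qquad\text{for all }y,v\in\R^d.
\]
For $R=0$, this says that $f$ is entire and $|f(y+\ii v)|\le e^{\kappa\|v\|^2/2}$.

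\begin{lemma}\label{lem:reg}
For all $f_1,f_2\in\cF$, the function $(f_1-f_2)/2$ is $(\kappa,2R)$-regular.
\end{lemma}

The third lemma is the main tool of the paper.

\begin{lemma}[Reverse H\"older inequality]\label{lem:rh}
Let $0<p\le q<\infty$. If $f$ is $(\kappa,0)$-regular with $\kappa>0$, then
\begin{equation}\label{eq:rh}
\|f\|_q\le\|f\|_p^{\,\beta_\kappa(p,q)}.
\end{equation}
If $f$ is $(\kappa,R)$-regular with $\kappa\ge0$, and $0<\eta<1/(2q)$, then
\begin{equation}\label{eq:rh2}
\|f\|_q\le e^{R^2/\eta}\,\|f\|_p^{\,\beta_{\kappa+\eta}(p,q')},\qquad\text{where }\frac1{q'}=\frac1q-2\eta.
\end{equation}
\end{lemma}

Since $a(t)$ maximizes $\widehat f_t$,
\begin{equation}\label{eq:gap}
\gap(t)\le2\big(|\Delta_t(y_{a^*(t)}(t))|+|\Delta_t(y_{a(t)}(t))|\big)\,I(a(t)\ne a^*(t)).
\end{equation}
The right side is at most $2\sum_i|\Delta_t(y_i(t))|$, so
\begin{equation}\label{eq:gap2}
\E[\gap(t)\mid\sH_{t-1}]\le2N\mu(|\Delta_t|).
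\end{equation}
Work on the event of Lemma \ref{lem:ls}. Fix $2\le t\le T$ and let $\varepsilon^2=L/(t-1)$. By Markov's inequality,
\begin{equation}\label{eq:weak}
\mu(|\Delta_t|>u)\le\bar\nu_t(|\Delta_t|>u)^{1/N}\le(\varepsilon/u)^{2/N}\qquad\text{for all }u>0.
\end{equation}
So the data control the error in weak $L^{2/N}$, while the regret depends on the error in $L^1$. We claim that
\begin{equation}\label{eq:claim}
\mu(|\Delta_t|)\le\Lambda\,\big(L/(t-1)\big)^{1-\theta'},
\end{equation}
where $\theta'=\theta$ and $\Lambda=(1+N^{-1}\log T)^{N(1-\theta)}$ in case (i), and $\Lambda\ge1$ is a constant in case (ii). We may assume $\varepsilon\le1$, because $|\Delta_t|\le1$.

In case (i), we have $\mu=\gamma$. With $p=2/N$, inequality \eqref{eq:weak} gives
\[
\|\Delta_t\|_p^p\le\int_0^1\min(1,\varepsilon^p/v)\,dv=\varepsilon^p\big(1+p\log(1/\varepsilon)\big)\le\varepsilon^p\Big(1+\frac{\log T}N\Big).
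\]
Lemma \ref{lem:reg} and \eqref{eq:rh} with $q=1$ now give \eqref{eq:claim}.

In case (ii), fix $\eta\in(0,1/2)$. Under $\gamma$, the likelihood ratio of $\cN(Am,I)$ has $L^{1+1/\eta}$ norm at most $e^{R^2/(2\eta)}$, and the same holds with the two measures exchanged. Apply H\"older's inequality and average over $m$, using Jensen's inequality for the second bound below. For every function $\varphi$ with values in $[0,1]$, we get
\[
\mu(\varphi)\le e^{R^2/(2\eta)}\gamma(\varphi)^{1/(1+\eta)},\qquad \gamma(\varphi)\le e^{R^2/(2\eta)}\mu(\varphi)^{1/(1+\eta)}.
\]
The second bound and \eqref{eq:weak} give $\|\Delta_t\|_p\le C\varepsilon$ for $p=2/(N(1+2\eta))$. The first bound and \eqref{eq:rh2} then give
\[
\mu(|\Delta_t|)\le C\varepsilon^{b(\eta)},\qquad b(\eta)=\frac{\beta_{\kappa+\eta}\big(p,1/(1-2\eta)\big)}{1+\eta}.
\]
As $\eta\to0$, we have $b(\eta)\to2(1-\theta)$. This includes $\kappa=0$, where $s\to\infty$ in \eqref{eq:beta} while $\tau$ stays bounded. A sufficiently small $\eta$ proves \eqref{eq:claim}.

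Finally, $\gap(t)\in[0,2]$, and $e^u\le1+2u$ on $[0,1]$. Hence $\exp\sum_{j\le t}\big(\gap(j)/2-\E[\gap(j)\mid\sH_{j-1}]\big)$ is a supermartingale. Markov's inequality, \eqref{eq:gap2} and \eqref{eq:claim} show that, with probability at least $1-2\delta$,
\[
\Reg(T)\le2\sum_{t=1}^T\E[\gap(t)\mid\sH_{t-1}]+2\log\frac1\delta\le4+8N\Lambda L^{1-\theta'}T^{\theta'}+2\log\frac1\delta.
\]
If $L\le T$, then $4+2\log(1/\delta)\le2NL\le2NL^{1-\theta'}T^{\theta'}$. If $L>T$, the theorem follows from $\Reg(T)\le2T$.
\end{proof}

Inequality \eqref{eq:claim} holds whichever policy collected the data. It therefore also bounds the loss of a policy fitted to logged data, even when the logging policy was deterministic and adaptive.

The next theorem shows that the dependence on $T$ and $\delta$ in Theorem \ref{thm:upper}(i) is exact up to powers of $\log T$.

\begin{theorem}\label{thm:lower}
Fix $N\ge3$ and $\kappa>0$, and let the rewards be Gaussian or binary. There are $c,C>0$, depending only on $N$, $\kappa$ and the reward noise, with the following property. For all $\delta\le c$ and $T\ge C\log(1/\delta)$, there is an instance with $R=0$, $d_x=d_y=1$ and $|\cF|=2$ on which Algorithm \ref{alg} satisfies, with probability at least $\delta$,
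\[
\Reg(T)\ge c\,(\log T)^{-1/4}\Big(\log\frac1\delta\Big)^{1-\theta}T^\theta.
\]
\end{theorem}

Taking $\delta=c$ here and $\delta=1/T$ in Theorem \ref{thm:upper}, we see that the worst-case expected regret of Greedy is $T^{\theta+o(1)}$. This is also true for $N=2$, where $\theta=1/2$. So, for Gaussian contexts, Greedy has the optimal exponent exactly when there are two arms.

The binary instance can also be read as a perfectly observed bandit with the bounded context $\tanh y$. Letting $\kappa\to\infty$ shows that, without observation noise, Greedy has no exponent below $1-1/N$ for bounded contexts. The exponent $1/2$ in Theorem \ref{thm:upper}(ii) is therefore due to the noise.

\begin{proof}
We use the \emph{scalar model} $m=0$, $A=\kappa/(1+\kappa)$, $\Sigma_x=1+1/\kappa$, $\Sigma_y=1/(1+\kappa)$. It satisfies \eqref{eq:snr} with $R=0$. We have $y\sim\cN(0,1)$, and $x\sim\cN(y,1/\kappa)$ given $y$. Let $\nu^0$ be the law of the observation closest to zero among the $N$ arms. The following lemma builds an approximate decoy, in the sense of \cite{SXZ}, that keeps Greedy near zero.

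\begin{lemma}\label{lem:decoy}
There is $C_0$, depending only on the reward noise, with the following property. In the scalar model, let $g_*$ be odd with $|g_*|\le1/2$, and put $\Gamma=\E\max_if_*(y_i)$. Suppose that $G\ge1$, $T\nu^0(f_*^2)\le G$ and $T\Gamma^2\ge C_0$. Then there is a second candidate such that Algorithm \ref{alg} has $\Reg(T)\ge T\Gamma/8$ with probability at least $e^{-C_0G}$.
\end{lemma}

The hard rewards are the Hermite functions $h_k(x)=(2^kk!)^{-1/2}H_k(x)e^{-x^2/2}$, where $\sum_kH_k(x)u^k/k!=e^{2xu-u^2}$. They have the parity of $k$, and they satisfy $\int h_k^2\,dx=\sqrt\pi$ and $|h_k|\le1$ \cite{Indritz}.

\begin{lemma}\label{lem:herm}
Let $0<p<q\le\infty$, and let $\rho,s,\tau$ be as in \eqref{eq:beta}. In the scalar model, the reward $g(x)=\frac12h_k(\sqrt{\rho\kappa}\,x)$ has the posterior mean
\begin{equation}\label{eq:herm}
f(y)=\frac{e^{-ks}}{2\sqrt{1+\rho}}\;e^{y^2/(2p)}\,h_k\Big(\frac y{\sqrt{p\rho}}\Big).
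\end{equation}
Put $\bar y_k=\sqrt{(2k+1)p\rho}\,\cosh\tau$. For large $k$, with constants depending only on $p,q,\kappa$,
\begin{equation}\label{eq:peak}
f(y)\asymp k^{-1/4}e^{-k(s-\tau)}e^{y^2/(2q)}\qquad\text{for }|y-\bar y_k|\le1.
\end{equation}
The reward $g(x)=\frac12h_k(\sqrt\kappa\,x)$ has the posterior mean
\begin{equation}\label{eq:mono}
f(y)=(2^{k+3}k!)^{-1/2}(\sqrt\kappa\,y)^ke^{-\kappa y^2/4}.
\end{equation}
\end{lemma}

Let $f_*$ be given by \eqref{eq:herm} with $p=2/N$, $q=1$ and $k$ odd. Since $\PP(|y_i|>u)\le e^{-u^2/2}$, the density of $\nu^0$ is at most $Ne^{-Ny^2/2}$. This cancels the factor $e^{y^2/p}$ in $f_*^2$, so $\nu^0(f_*^2)\le C_1e^{-2ks}$ for a constant $C_1$. Since $\gamma(f_*)=0$, Jensen's inequality and \eqref{eq:peak} give
\[
\Gamma\ge\E\max\{f_*(y_1),f_*(y_2)\}=\tfrac12\E|f_*(y_1)-f_*(y_2)|\ge\tfrac12\|f_*\|_1\ge ck^{-1/4}e^{-k(s-\tau)}.
\]
Put $G=C_0^{-1}\log(1/\delta)$, which is at least $1$ for small $\delta$. Let $k$ be the smallest odd integer with $C_1e^{-2ks}\le G/T$. When $T/G$ is large, $k\asymp\log(T/G)$ and $e^{-2ks}\asymp G/T$. Because $s-\tau=2s(1-\theta)$, we obtain
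\[
\Gamma\ge c\,\big(\log(T/G)\big)^{-1/4}(G/T)^{1-\theta}.
\]
Since $\theta>1/2$, this gives $T\Gamma^2\ge C_0$ for large $T/G$. Lemma \ref{lem:decoy} completes the proof.
\end{proof}

We now let the number of arms grow. Define
\begin{equation}\label{eq:alpha}
\alpha=\alpha(\kappa)=\frac{2\kappa}{\sqrt{1+2\kappa}}\artanh\frac1{\sqrt{1+2\kappa}}.
\end{equation}
In the notation of \eqref{eq:beta} with $p=2$, we have $\alpha=(1-\rho^2)s/\rho=2s/\sinh2s$. In particular, $0<\alpha<1$.

\begin{theorem}\label{thm:arms}
Let $R=0$, fix $\kappa>0$ and $b>0$, and put $L=4\sigma^2\log(N|\cF|)$. There are $c,C>0$, depending only on $\kappa$ and $b$, such that the following hold for all $N\ge C$.
\begin{enumerate}
\item[(i)] If $b>\alpha$, then for every class some policy has $\E\,\Reg(T)\le TN^{-c}$, under each candidate, whenever $T\ge N^bL$.
\item[(ii)] If $b<\alpha$, there is a class with $|\cF|=N^3$ and binary rewards such that, for every policy and every $T\le N^b$, some candidate gives $\E\,\Reg(T)\ge cT(\log N)^{-1/4}$.
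\item[(iii)] Algorithm \ref{alg} has $\E\,\Reg(T)\le7T/N$ whenever $T\ge N^{C\log N}L$.
\item[(iv)] If $N\le T\le N^{\kappa\log N}$, there is an instance with $|\cF|=2$ and binary rewards on which Algorithm \ref{alg} has $\E\,\Reg(T)\ge cT(\log N)^{-1/4}$.
\end{enumerate}
\end{theorem}

Say that a policy has learned once its average regret is polynomially small in $N$. For classes with $L=N^{o(1)}$, the best policy learns after $N^{\alpha+o(1)}$ rounds in the worst case, and Greedy after $N^{\Theta(\log N)}$ rounds. With perfect observations, every policy needs order $N$ rounds. This follows from the proof of (ii), with $f$ equal to half the indicator of a set of probability $1/N$. In this sense, noise turns $N$ arms into $N^\alpha$.

\begin{proof}
(i) Let $b'=(b+\alpha)/2$. Select arm $1$ for $n=\lceil N^{b'}L\rceil$ rounds, and afterwards maximize the fixed function $\widehat f_{n+1}$. Then $\bar\nu_{n+1}=\gamma$. By Lemma \ref{lem:ls} with $\delta=1/N$, we have $\|\Delta_{n+1}\|_2\le N^{-b'/2}$ with probability at least $1-1/N$. On this event, for any $q\ge2$, inequalities \eqref{eq:gap} and \eqref{eq:rh} bound the conditional expectation of each later gap by
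\[
4\,\E\big[\max_i|\Delta_{n+1}(y_i)|\;\big|\;\sH_n\big]\le4N^{1/q}\|\Delta_{n+1}\|_q\le4N^{1/q-b'\beta_\kappa(2,q)/2}.
\]
Differentiating $\artanh$ at $\rho$ shows that $q\beta_\kappa(2,q)/2\to\rho/((1-\rho^2)s)=1/\alpha$ as $q\to\infty$. So the last exponent is negative for some fixed $q$. The first $n$ rounds and the exceptional event contribute at most $2n+2T/N$, which proves (i).

(ii) Let $f$ be given by \eqref{eq:herm} with $p=2$ and $q=\infty$. Then $\tau=s$ and $\bar y_k^2/2=(2k+1)s/\alpha$. Take the largest odd $k$ with $\bar y_k^2/2\le\log N-1$. We have $k\asymp\log N$ and $\gamma(f^2)\le Ce^{-2ks}\le CN^{-\alpha}$. The interval $[\bar y_k-1,\bar y_k]$ has probability at least $1/N$, and $f\ge ck^{-1/4}$ on it by \eqref{eq:peak}. As $f$ is odd, $\max_if(y_i)$ is negative with probability at most $2^{-N}$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma=\E\max_if(y_i)\ge(1-e^{-1})\,ck^{-1/4}-2^{-N}\ge c(\log N)^{-1/4}.
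\end{equation}

Let each arm consist of $d=N^3$ independent copies of the scalar model. Candidate $j$ applies the above reward to coordinate $j$, so that $f_j(y)=f(y^{(j)})$. Let $\PP_j$ be the law of the history under candidate $j$, and let $\PP_0$ be its law when the rewards are independent fair signs. For each arm, $d^{-1}\sum_jf_j(y_i)^2$ has mean $\gamma(f^2)$ and variance at most $1/d$. Therefore, for any policy and any $t$,
\[
\frac1d\sum_j\E_0f_j(y_{a(t)}(t))^2\le\E\max_i\frac1d\sum_jf_j(y_i)^2\le\gamma(f^2)+\sqrt{N/d}=:v\le CN^{-\alpha}.
\]
The divergence between two signs with means $u,u'\in[-\frac12,\frac12]$ is at most $\frac43(u-u')^2$. By the chain rule, $d^{-1}\sum_j\KL(\PP_0\|\PP_j)\le\frac43Tv$. The variable $W_j=T^{-1}\sum_tf_j(y_{a(t)}(t))$ lies in $[-\frac12,\frac12]$. The inequalities of Pinsker and Jensen give
\[
\frac1d\sum_j\E_jW_j\le\frac1d\sum_j\Big(\E_0W_j+\sqrt{\KL(\PP_0\|\PP_j)/2}\Big)\le\sqrt v+\sqrt{Tv}\le CN^{(b-\alpha)/2}.
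\]
Since $\E_j\Reg(T)=T(\Gamma-\E_jW_j)$, part (ii) follows from \eqref{eq:Gamma}.

(iii) Here we use a small-ball estimate, proved by the localization method of \cite{CW,NSV}.

\begin{lemma}\label{lem:ball}
There is an absolute constant $C$ with the following property. If $f$ is $(\kappa,0)$-regular, $0<u\le1/2$ and $\gamma(|f|>u)>u$, then $\gamma(|f|<\varepsilon)\le u$ for $\varepsilon=\exp\big(-C(1+\kappa)\log^2(1/u)\big)$.
\end{lemma}

Take $u=N^{-2}$ and $\delta=1/N$. Suppose that $\gamma(|\Delta_t|>u)>u$. By Lemmas \ref{lem:ls}, \ref{lem:reg} and \ref{lem:ball}, we have $\bar\nu_t(|\Delta_t|<\varepsilon)\le Nu\le1/2$, so $\bar\nu_t(\Delta_t^2)\ge\varepsilon^2/2$. On the event of Lemma \ref{lem:ls}, this forces $t\le1+2L/\varepsilon^2$. At all later times $\|\Delta_t\|_1\le2u$, and \eqref{eq:gap2} bounds the conditional expected gap by $4/N$. Thus $\E\,\Reg(T)\le2+4L/\varepsilon^2+6T/N$, which proves (iii).

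(iv) Let $f_*$ be given by \eqref{eq:mono}, where $k$ is the largest odd integer not exceeding $\kappa(\log N-1)$. Its maximum is attained at $\bar y=\sqrt{2k/\kappa}$ and has order $k^{-1/4}$, by Stirling's formula. On $[\bar y-1,\bar y]$, the second derivative of $\log f_*$ is bounded uniformly in $k$. This interval has probability at least $1/N$, so \eqref{eq:Gamma} holds again. Since $\PP(|y_i|>u)\le e^{-u/2}$, the variable $\min_i|y_i|$ is stochastically dominated by an exponential variable of rate $N/2$. Hence
\[
\nu^0(f_*^2)\le\frac{\kappa^k}{k!}\,(2k)!\Big(\frac2N\Big)^{2k}\le\Big(\frac{8\kappa k}{N^2}\Big)^k=N^{-(2\kappa+o(1))\log N}.
\]
For large $N$ and the stated range of $T$, Lemma \ref{lem:decoy} applies with $G=1$.
\end{proof}

\section{Numerical Illustrations}\label{sec:num}

Table \ref{tab} evaluates the formulas for $\theta$ and $\alpha$. It involves no simulation. With one hundred arms and $\kappa=1$, the worst-case average regret of Greedy decays as $T^{-0.105}$, compared with $T^{-0.01}$ in the noiseless limit. At $\kappa=0.1$, the effective number of arms is $N^{0.282}$. Noise also lowers the reward of the oracle, so the table measures the difficulty of learning and not the total reward.

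\begin{table}[h]
\centering
\begin{tabular}{c|cccc|c}
$\kappa$&$\theta(2,\kappa)$&$\theta(3,\kappa)$&$\theta(10,\kappa)$&$\theta(100,\kappa)$&$\alpha(\kappa)$\\\hline
$\to0$&0.5&0.5&0.5&0.5&0\\
$0.1$&0.5&0.581&0.703&0.799&0.282\\
$1$&0.5&0.628&0.801&0.895&0.760\\
$10$&0.5&0.660&0.879&0.968&0.968\\
$\to\infty$&0.5&0.667&0.900&0.990&1
\end{tabular}
\caption{The regret exponent of Greedy and the exponent of the effective number of arms.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

For general rewards, Gaussian observation noise lets an agent extrapolate from the arms it selects to the arms it rejects. We have measured this effect exactly in the exponents of the horizon and of the number of arms. For bounded contexts it gives Greedy the optimal exponent of $T$. For Gaussian contexts and three or more arms, exploration still improves the regret by a power of $T$.

Three questions remain. We have not determined the minimax regret at every horizon above $N^\alpha$. The lower bound in Theorem \ref{thm:arms}(ii) uses binary rewards, and the threshold could be smaller for Gaussian rewards, whose variance carries additional information. Finally, our constant in Theorem \ref{thm:upper}(ii) is exponential in $R^2$, and we have not optimized it.

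\section{Appendices}

\subsection{Proof of Lemma \ref{lem:ls}}

If all $N$ observations lie in $E$, so does the selected one. If the selected one lies in $E$, at least one of the $N$ does. This gives $\mu(E)^N\le\nu_j(E)\le N\mu(E)$ for each $j$, and averaging proves the first assertion.

Fix $f\in\cF$ and put $\Delta=f-f_*$. Let $D_t$ be the total squared loss of $f$ through time $t$, minus that of $f_*$. For the observation $y$ and the reward $r$ selected at time $t$,
\[
D_t-D_{t-1}=\Delta(y)^2-2\Delta(y)(r-f_*(y)).
\]
The arms are independent, so \eqref{eq:subg} holds for the selected arm given the past, the current observations and the action. Also $\Delta^2/(8\sigma^2)\le1$, and $e^{-u}\le1-u/2$ on $[0,1]$. Therefore
\begin{equation}\label{eq:super}
\E\Big[e^{-(D_t-D_{t-1})/(4\sigma^2)}\;\Big|\;\sH_{t-1}\Big]\le\nu_t\big(e^{-\Delta^2/(8\sigma^2)}\big)\le1-\frac{\nu_t(\Delta^2)}{16\sigma^2}.
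\end{equation}
Hence $\exp\big(-D_t/(4\sigma^2)+\sum_{j\le t}\nu_j(\Delta^2)/(16\sigma^2)\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $f$ and $t$,
\[
\sum_{j<t}\nu_j(\Delta^2)\le4D_{t-1}+4L.
\]
For $f=\widehat f_t$ we have $D_{t-1}\le0$ and $\Delta=2\Delta_t$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

Fix a model. Write $\xi=\Sigma_x^{1/2}W$ with $W$ standard Gaussian, and let $D=\Sigma_x^{1/2}A^\top$. Since $S_y=I$, condition \eqref{eq:snr} gives $D^\top D\preceq\frac\kappa{1+\kappa}I$. It follows that $D^\top(I-DD^\top)^{-1}D\preceq\kappa I$. Given $m$ and $y$,
\[
W\sim\cN\big(D(y-Am),\,I-DD^\top\big).
\]
This density is entire in $y$. Replacing $y$ by $y+\ii v$ multiplies its modulus by $\exp\big(\frac12v^\top D^\top(I-DD^\top)^{-1}Dv\big)$. So $f^m(y)=\E[g(x)\mid m,y]$ is entire, with $|f^m(y+\ii v)|\le e^{\kappa\|v\|^2/2}$.

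Let $\ell^m(y)=\exp(y^\top Am-\|Am\|^2/2)$. By Bayes' rule, $f=F/\ell$, where $F=\int\ell^mf^m\,d\pi(m)$ and $\ell=\int\ell^m\,d\pi(m)$. Both functions are entire, and
\[
|\ell(y+\ii v)|\le\ell(y),\qquad|F(y+\ii v)|\le\ell(y)e^{\kappa\|v\|^2/2}.
\]
On $\R^{d_y}$, the function $\log\ell$ is convex. Its gradient is a weighted average of the vectors $Am$, so it is $R$-Lipschitz. For two models, take $\omega=\log\ell_1+\log\ell_2$. Then $e^\omega(f_1-f_2)/2=(F_1\ell_2-F_2\ell_1)/2$ is entire and satisfies the required bound. \qed

\subsection{Proof of Lemma \ref{lem:rh}}

Let $B$ be a standard Brownian motion in $\R^d$. The Bou\'e--Dupuis formula \cite{BD}, applied to $p\varphi$, states that for every bounded measurable $\varphi$ and every $p>0$,
\begin{equation}\label{eq:bd}
\log\|e^\varphi\|_p=\sup_u\E\Big[\varphi\Big(B_1+\int_0^1u_t\,dt\Big)-\frac1{2p}\int_0^1\|u_t\|^2dt\Big].
\end{equation}
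The supremum is over progressively measurable drifts with $\E\int_0^1\|u_t\|^2dt<\infty$.

We prove both inequalities together. For \eqref{eq:rh}, read $\eta=0$ and $R^2/\eta=0$ below. Put $K=\kappa+\eta$, and let $s,\tau$ be given by \eqref{eq:beta} for the parameters $(K,p,q')$. Thus $K\sinh^2s=1/p$ and $0\le\tau<s$.

\emph{Step 1: truncation.} Fix $M>0$ and define
\[
\varphi=\max(\log|f|,-M),\qquad V(y+\ii v)=\max\big(\log|F(y+\ii v)|,\ \omega(y)-M\big).
\]
Since $F$ is entire and $\omega$ is convex, $V$ is continuous and plurisubharmonic on $\mathbb C^d$. It equals $\varphi+\omega$ on $\R^d$, and
\begin{equation}\label{eq:V}
-M\le V(y+\ii v)-\omega(y)\le\kappa\|v\|^2/2.
\end{equation}
Write $Q=\log\|e^\varphi\|_p$.

\emph{Step 2: reduction to one complex variable.} Fix a drift $u$. Let $X=\int_0^1u_t\,dt$ and $J=\E\int_0^1\|u_t\|^2dt$, so that $\E\|X\|^2\le J$. For $z\in\mathbb C$, define
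\[
U(z)=\E\big[V(B_1+zX)-\omega(B_1)\big]-\frac{\eta J}2\,\mathrm{Re}(z^2)-\frac{R^2}{2\eta}.
\]
The integrand is continuous and subharmonic in $z$. By \eqref{eq:V}, its modulus is at most $M+R|z|\|X\|+\kappa|z|^2\|X\|^2/2$. So $U$ is continuous and subharmonic. For real $\lambda$,
\[
\big|\E[\omega(B_1+\lambda X)-\omega(B_1)]\big|\le R|\lambda|\sqrt J\le\frac{\eta J\lambda^2}2+\frac{R^2}{2\eta}.
\]
Together with \eqref{eq:V} and the identity $V=\varphi+\omega$, this yields
\begin{align}
U(z)&\le KJ(\mathrm{Im}\,z)^2/2&&(z\in\mathbb C),\label{eq:U1}\\
U(\lambda)&\le\E\varphi(B_1+\lambda X)\le Q+J\lambda^2/(2p)&&(\lambda\in\R),\label{eq:U2}\\
\E\varphi(B_1+X)&\le U(1)+\eta J+R^2/\eta.\label{eq:U3}
\end{align}
The second inequality in \eqref{eq:U2} is \eqref{eq:bd} for the drift $\lambda u$. It holds for both signs of $\lambda$.

\emph{Step 3: the maximum principle.} On the strip $w=\lambda+\ii\vartheta$, $0\le\lambda\le s$, compare the subharmonic function $U(\cosh w/\cosh\tau)$ with the harmonic function
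\[
\Psi(\lambda,\vartheta)=\Big(1-\frac\lambda s\Big)Q+\frac J{4p\cosh^2\tau}\Big(1+\frac{\sinh(s-2\lambda)}{\sinh s}\cos2\vartheta\Big).
\]
For $\lambda=0$, we have $\cosh w=\cos\vartheta$, and \eqref{eq:U2} gives
\[
U\le Q+\frac{J\cos^2\vartheta}{2p\cosh^2\tau}=\Psi(0,\vartheta).
\]
For $\lambda=s$, we have $\mathrm{Im}\cosh w=\sinh s\sin\vartheta$, and \eqref{eq:U1} gives
\[
U\le\frac{J\sin^2\vartheta}{2p\cosh^2\tau}=\Psi(s,\vartheta).
\]
Both functions are periodic in $\vartheta$, so the maximum principle gives $U\le\Psi$ on the whole strip. We evaluate this at $w=\tau$. Since
\[
1+\frac{\sinh(s-2\tau)}{\sinh s}=\frac{2\sinh(s-\tau)\cosh\tau}{\sinh s}=2\cosh^2\tau\Big(1-\frac{\tanh\tau}{\tanh s}\Big)=\frac{2p\cosh^2\tau}{q'},
\]
we obtain $U(1)\le(1-\tau/s)Q+J/(2q')$. By \eqref{eq:U3} and the definition of $q'$,
\[
\E\varphi(B_1+X)-\frac J{2q}\le\beta_K(p,q')\,Q+\frac{R^2}\eta.
\]
By \eqref{eq:bd}, the supremum of the left side over $u$ is $\log\|e^\varphi\|_q$. Letting $M\to\infty$ completes the proof. \qed

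\subsection{Proof of Lemma \ref{lem:decoy}}

The second candidate is $g_0(x)=e^{-x^2/2}/(2\sqrt T)$. Its posterior mean $f_0$ takes values in $(0,1/(2\sqrt T)]$ and is strictly decreasing in $|y|$. So $\nu_t=\nu^0$ whenever $\widehat f_t=f_0$. In such a round, the conditional expected gap is $\Gamma-\nu^0(f_*)=\Gamma$, because $f_*$ is odd.

Put $\Delta=f_*-f_0$. Then $T\nu^0(\Delta^2)\le(\sqrt G+1/2)^2\le3G$. We may assume $T\Gamma^2\ge1$. Whenever $\widehat f_t=f_*$, we have $\nu_t(f_*)=\Gamma$, and hence $\nu_t(\Delta^2)\ge(\Gamma-1/(2\sqrt T))^2\ge\Gamma^2/4$.

Let $\PP_*$ be the true law of the history. We compare it with an auxiliary law $\PP_0$ under which $\E[r\mid y]=f_0(y)$. For binary rewards, $\PP_0$ draws a sign with this mean. For Gaussian rewards, it uses $r=g_*(x)-\Delta(y)+\psi$. In both cases \eqref{eq:subg} holds under $\PP_0$ with $f_0$ in place of $f_*$. The divergence between the two laws of $r$ given $y$ is at most $C\Delta(y)^2$. Here $C=4/3$ for binary rewards, and $C=1/(2\sigma_r^2)$ for Gaussian rewards, by conditioning on $x$ and convexity.

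Let $D_t$ be the total squared loss of $f_*$ minus that of $f_0$, and put $M_t=e^{-D_t/(4\sigma^2)}$. Applying \eqref{eq:super} under $\PP_0$ and telescoping gives $\E_0\sum_tM_{t-1}\nu_t(\Delta^2)\le16\sigma^2$. If $\widehat f_t=f_*$, then $M_{t-1}\ge1$. Therefore
\begin{equation}\label{eq:info}
\E_0\sum_{t=1}^TI(\widehat f_t=f_*)\,\nu_t(\Delta^2)\le16\sigma^2.
\end{equation}
By the chain rule, $\KL(\PP_0\|\PP_*)\le C(16\sigma^2+3G)$. Let $n$ be the number of rounds with $\widehat f_t=f_*$. Inequality \eqref{eq:info} also gives $\E_0n\le64\sigma^2/\Gamma^2$. So $\PP_0(n\le T/2)\ge3/4$ if $C_0$ is large.

We keep computing the gaps with $f_*$, so that they are functions of the history with values in $[0,1]$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{j\le t}\big(\frac12\E_0[\gap(j)\mid\sH_{j-1}]-\gap(j)\big)$ is a supermartingale under $\PP_0$. Thus $\Reg(T)\ge(T-n)\Gamma/2-\log4$ with $\PP_0$-probability at least $3/4$. As $T\Gamma\ge T\Gamma^2\ge C_0$, the event $E=\{\Reg(T)\ge T\Gamma/8\}$ has $\PP_0(E)\ge1/2$. By data processing,
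\[
\KL(\PP_0\|\PP_*)\ge\PP_0(E)\log\frac1{\PP_*(E)}-\log2.
\]
Hence $\PP_*(E)\ge e^{-C_0G}$ for a sufficiently large $C_0$. \qed

\subsection{Proof of Lemma \ref{lem:herm}}

The generating function gives $\sum_kH_k(x)e^{-x^2/2}u^k/k!=\exp\big(u^2-(x-2u)^2/2\big)$. The series converges uniformly in $x$, because $|h_k|\le1$. For $x\sim\cN(w,\rho)$, taking expectations yields
\begin{equation}\label{eq:gen}
\sum_k\E\big[H_k(x)e^{-x^2/2}\big]\frac{u^k}{k!}=\frac1{\sqrt{1+\rho}}\exp\Big(-\frac{w^2}{2(1+\rho)}+\frac{2wu}{1+\rho}-\frac{1-\rho}{1+\rho}u^2\Big).
\end{equation}
With $\rho=1$ and $w=\sqrt\kappa\,y$, comparing coefficients gives \eqref{eq:mono}.

For $\rho=\tanh s$, take $w=\sqrt{\rho\kappa}\,y$. Since $1-\rho^2=p\kappa\rho^2$, we have $z:=w/\sqrt{1-\rho^2}=y/\sqrt{p\rho}$. Also $(1-\rho)/(1+\rho)=e^{-2s}$. So the right side of \eqref{eq:gen} equals
\[
\frac{e^{(\rho-1)z^2/2}}{\sqrt{1+\rho}}\sum_kH_k(z)\frac{(e^{-s}u)^k}{k!},
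\]
which gives \eqref{eq:herm}.

The Plancherel--Rotach formula \cite[Theorem 8.22.9(b)]{Szego} implies that, for large $k$ and uniformly for $\lambda$ in a compact subset of $(0,\infty)$,
\[
h_k\big(\sqrt{2k+1}\cosh\lambda\big)\asymp k^{-1/4}\exp\big((k+\tfrac12)(\lambda-\sinh\lambda\cosh\lambda)\big).
\]
Write $y=\sqrt{(2k+1)p\rho}\,\cosh\lambda$. As $\tau>0$, the condition $|y-\bar y_k|\le1$ gives $|\lambda-\tau|\le Ck^{-1/2}$. By \eqref{eq:herm},
\[
f(y)e^{-y^2/(2q)}\asymp k^{-1/4}e^{-ks+(k+1/2)\chi(\lambda)},\qquad \chi(\lambda)=\lambda-\sinh\lambda\cosh\lambda+\tanh\tau\cosh^2\lambda.
\]
We have $\chi(\tau)=\tau$ and $\chi'(\tau)=0$. So $\chi(\lambda)=\tau+O(1/k)$, which proves \eqref{eq:peak}. \qed

\subsection{Proof of Lemma \ref{lem:ball}}

We use two known results.
\begin{enumerate}
\item[(a)] \emph{Localization} \cite{LS}. Suppose that two integrable lower semicontinuous functions on $\R^d$ have positive integrals. Then there are a segment, possibly degenerate, and a nonnegative affine weight $l$ on it such that both functions have positive integrals against $l^{d-1}$ along the segment.
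\item[(b)] \emph{A Remez inequality} \cite[Lemma 1]{Kov}. Let $J$ be an interval, let $t_0\in J$, and let $E\subset J$ have positive Lebesgue measure $|E|$. Let $\Phi$ be entire, with $|\Phi(t_0)|\ge1$ and $|\Phi|\le M$ on the disc of radius $4|J|$ about $t_0$. Then $\sup_J|\Phi|\le(C|J|/|E|)^{C\log M}\sup_E|\Phi|$ for an absolute constant $C$.
\end{enumerate}

Suppose that $\gamma(|f|<\varepsilon)>u$ for some $\varepsilon\le u$. Apply (a) to $I(|f|>u)-u$ and $I(|f|<\varepsilon)-u$, each multiplied by the Gaussian density. We obtain a probability measure $\nu$ on a segment that gives mass greater than $u$ to both $\{|f|>u\}$ and $\{|f|<\varepsilon\}$. These sets are disjoint, so the segment is not a point. In arclength, the density of $\nu$ is a Gaussian density of unit variance times a log-concave function.

Let $\bar t$ and $\varsigma$ be the mean and standard deviation of $\nu$. Its density is at most $1/\varsigma$ \cite[Lemma 5.5]{LV}. Chebyshev's inequality and Gaussian concentration for strongly log-concave laws \cite{Ledoux} give $\nu(|t-\bar t|>b)\le\min(\varsigma^2/b^2,2e^{-b^2/2})$. Take
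\[
b=\min\big(\varsigma\sqrt{2/u},\ \sqrt{2\log(4/u)}\big),\qquad J=[\bar t-b,\bar t+b].
\]
Then $\nu(J)\ge1-u/2$. So $J$ contains a point $t_0$ at which $|f|>u$. The set $E=J\cap\{|f|<\varepsilon\}$ has $|E|\ge\varsigma u/2$, and hence $|J|/|E|\le6u^{-3/2}$.

The restriction of $f$ to the line through the segment is entire. On the disc of radius $8b$ about $t_0$, its modulus is at most $e^{32\kappa b^2}\le(4/u)^{64\kappa}$. Apply (b) to $f/u$ with $M=(4/u)^{64\kappa+1}$. This gives
\[
u\le\big(Cu^{-3/2}\big)^{C(1+\kappa)\log(4/u)}\,\varepsilon.
\]
This is false for the $\varepsilon$ in the lemma, once the constant there is large enough. \qed

\end{document}
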